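# Learned Target Networks Can Need Exponentially Fewer Parameters Than Copied Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lookahead-Replicate (LR) algorithm of Asadi et al. (2024) fits the target network by regression, so the online and target networks may have different hypothesis spaces. We show that this freedom can reduce exponentially the number of parameters needed to avoid off-policy divergence. For every discount $\gamma\in(0,1)$ we construct feature spaces $V$ and sampling distributions on $n$ states with two properties.

- LR with two suitably designed linear networks of $O(\log^k n)$ parameters, where $k=\lfloor 1/\gamma\rfloor+1$, converges on every MDP, in prediction and in control. Its limit is exact whenever the value function lies in $V$.
- Suppose instead that the networks share a smooth architecture with fewer than $c_\gamma n$ parameters, and use the same unpenalized squared loss. Then every parameter representing a generic element of $V$ is an unstable solution of some episodic problem. This holds for all hard and Polyak updates, and all step sizes at which the regression itself is stable. Linear architectures containing $V$ diverge.

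For $\gamma>1/2$ the gap is $\log^2 n$ against $n$. For $\gamma\ge0.99$, a second construction keeps an exponential gap under every bounded reweighting of the data that is fixed in advance.

## 1 Introduction

Most value-based reinforcement learning agents keep two networks. The online network is regressed on Bellman targets. The target network supplies those targets and is refreshed by copying or averaging parameters (Mnih et al., 2015; Lillicrap et al., 2016). With off-policy data this procedure can diverge even when the true value function is representable (Baird, 1995), a failure known as the deadly triad.

Asadi et al. (2024) observed that the two networks need only agree as functions. Their Lookahead-Replicate algorithm replaces the copy by a second regression. They left three questions open:

1. When is it useful to give the networks different hypothesis spaces?
2. Does the new update change what can be guaranteed under the deadly triad?
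3. Does it make better use of added capacity than temporal-difference (TD) learning?

These questions meet in one quantity. Fix a linear space $V$ of candidate value functions and a sampling distribution. We may enlarge the networks beyond $V$, but we must choose them without knowing the transitions. How many parameters make learning stable on every MDP and exact on $V$? A table always suffices, at the price of one parameter per state.

We construct spaces $V$ for which copying, with the usual squared loss, cannot beat the table by more than a constant factor. On the same spaces, LR needs only polylogarithmically many parameters. The upper bound uses LR unchanged, with no penalty, clipping or importance weights, and without assuming Bellman completeness. The lower bound shows divergence for linear architectures and local instability for nonlinear ones.

The gain comes from the mismatch between the networks. Each of our two hypothesis spaces diverges on some MDP when it is used for both networks. Nested linear spaces obey the same lower bound as a shared one.

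## 2 Background

Let $\mathcal S$ be a set of size $n$. Its elements are states in prediction and state-action pairs in control, and we call them states in both cases. Episodes may terminate, after which the value is zero. In prediction, the Bellman operator is $\mathcal Tv=R+\gamma Pv$ with $P$ substochastic. In control, $\mathcal T$ is the Bellman optimality operator on action values. Its fixed point is $v^\star$.

States are sampled with positive probabilities $D_x$, which need not be related to the transitions. We write $\|f\|_D^2=\sum_xD_xf(x)^2$, and $\Pi_U$ for the $D$-orthogonal projection onto a subspace $U$. The two losses are
$$H(\theta,w)=\|v_w-\mathcal Tv_\theta\|_D^2,\qquad G(\theta,w)=\|v_\theta-v_w\|_D^2 .$$
An iteration first takes $K_L\ge1$ gradient steps of size $\alpha$ on $H$ with respect to $w$ (*Lookahead*). It then updates the target in one of two ways.

- *Copy:* $\theta\leftarrow(1-\tau)\theta+\tau w$ with $\tau\in(0,1]$. This covers hard updates, Polyak updates and expected TD.
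- *Replicate:* take $K_R\ge1$ gradient steps of size $\beta$ on $G$ with respect to $\theta$. This is LR.

Following Asadi et al., $\mathcal F_{value}$ is the set of pairs with $v_\theta=v_w=v^\star$. For a shared architecture, $\mathcal F_{pair}$ is the subset where $\theta=w$.

An architecture is *smooth* if $\theta\mapsto v_\theta$ is $C^\infty$ on an open parameter set. This includes ReLU networks away from their kinks. Its *tangent space* at $\theta$ is the range of the Jacobian.

Positive step sizes are *admissible* at a solution if $\alpha\|\nabla_w^2H\|<2$ and, for Replicate, $\beta\|\nabla_\theta^2G\|<2$. These are the usual stability conditions for each regression on its own. A solution is *unstable* if the Jacobian of one iteration has a real eigenvalue greater than one there.

## 3 Revisiting the Target Update

Let $U$ and $W$ be the tangent spaces of the target and online networks. Stability across MDPs is governed by $\Pi_U\Pi_W$. To make this precise, define the norm
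$$\|f\|_\circ=\max\{\|f\|_\infty,\ \max f-\min f\}.$$
It is the length of the shortest interval containing $0$ and all values of $f$.

**Claim 1.** *Let the networks be linear with $D$-orthonormal features. Suppose that $\|\Pi_U\Pi_Wf\|_\circ\le(\sigma/\gamma)\|f\|_\circ$ for all $f$, where $0<\sigma<1$. Then LR converges geometrically for every MDP with discount $\gamma$, every initialization, all $K_L,K_R$, and all $\alpha,\beta\in(0,1/2]$. The rate depends only on $\sigma,\alpha,\beta,K_L,K_R$. The limit $u$ of $v_{\theta^t}$ satisfies*
$$\|u-v^\star\|_\infty\le\frac{4}{\gamma(1-\sigma)}\min_{f\in U\cap W}\|v^\star-f\|_\infty .$$
*If $v^\star\in U\cap W$, the limiting pair lies in $\mathcal F_{value}$.*

In the other direction, define the *overshoot* of a matrix $M$ by
$$\operatorname{ov}(M)=\max_x\sum_yM_{xy}^+,$$
where $a^\pm=\max(\pm a,0)$. It is the largest value that $M$ can fit to labels in $[0,1]$.

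**Claim 2.** *Let smooth networks satisfy $v_{\theta^\star}=v_{w^\star}=v$, and suppose that $\operatorname{ov}(\Pi_U\Pi_W)>1/\gamma$ at this pair. Then there is a deterministic prediction problem with value function $v$ for which $(\theta^\star,w^\star)$ is unstable under Replicate. If the architecture is shared and $\theta^\star=w^\star$, it is also unstable under Copy. One problem works for all $K_L,K_R,\tau$ and all admissible step sizes.*

*For linear networks, the values diverge from almost every initialization. Under Copy they also diverge from almost every initialization with $\theta^0=w^0$.*

Both claims are proved in Appendix A. When $U$ and $W$ are equal or nested, $\Pi_U\Pi_W$ is an orthogonal projection, and its eigenvalues are $0$ and $1$. Other pairs can shrink a direction without deleting it. Our main results measure what this is worth.

## 4 Replicating Versus Copying

### 4.1 An Illustrative Example

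We first describe the case $\gamma>1/2$ informally. A state is a pair of bags of tokens. A function in $V$ assigns scores to tokens, averages them within each bag, and adds the two averages. With probability $1-\epsilon$ both bags are singletons, and we call the state a *point*. Otherwise one bag is large. With $d$ tokens there are $d^2$ points and exponentially many other states.

Let $Q$ be the averaging operator that draws one token from each bag and then resamples a state given those tokens. It has rank at most $d^2$. It multiplies centered functions in $V$ by about $\lambda=1-\epsilon/2$. Undoing this shrinkage gives an operator that fixes $V$ and has norm about $1/\lambda$. We realize it, up to a small error, as $\Pi_U\Pi_W$. So LR converges when $\lambda>\gamma$.

This operator gives each point a weight of about $(1-\epsilon)/\lambda$ on itself, strictly between $0$ and $1$. We show that a low-rank projection with nearly the same overshoot must have nearly the same diagonal weights. We also show that its other weights on points are individually tiny. But a projection satisfies
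$$\Pi_{zz}(1-\Pi_{zz})=\sum_{x\ne z}\Pi_{zx}\Pi_{xz},$$
and the two requirements conflict.

### 4.2 Separation Analysis

Constants in $O(\cdot)$ depend only on $\gamma$.

**Theorem 4.1.** *Fix $\gamma\in(0,1)$ and let $k=\lfloor1/\gamma\rfloor+1$. There are $c_\gamma>0$ and $\sigma\in(0,1)$ such that, for infinitely many $n$, some distribution $D$ and some subspace $V\subset\mathbb R^n$ of dimension $O(\log n)$ have the following properties.*

*(a) There are linear networks with $O(\log^kn)$ parameters each that satisfy the hypothesis of Claim 1 and have $V\subseteq U\cap W$. Thus LR converges on every MDP with discount $\gamma$, and it converges to $\mathcal F_{value}$ whenever $v^\star\in V$.*

*(b) Take any smooth shared architecture with fewer than $c_\gamma n$ parameters. For Lebesgue-almost every $v\in V$ and every $\theta^\star$ with $v_{\theta^\star}=v$, the conclusion of Claim 2 holds at $(\theta^\star,\theta^\star)$.*

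*(c) Take linear networks whose hypothesis spaces are equal or nested. Suppose the smaller space contains $V$ and has dimension less than $c_\gamma n$. Then the conclusion of Claim 2, including divergence, holds for every $v\in V$.*

The lower bound is tight up to the constant, since tabular networks have $\Pi_U\Pi_W=I$.

Theorem 4.1 compares the two updates at the same distribution and discount. In the next result, the copying agent may change both.

**Theorem 4.2.** *Fix $\gamma\in[0.99,1)$ and let $k=\lfloor1/(1-\gamma)\rfloor+1$. For infinitely many $n$ there is a subspace $V$ of dimension $O(\log n)$ with the following properties.*

- *Part (a) of Theorem 4.1 holds with this $k$, the uniform distribution, and some $\sigma<1$ depending only on $\gamma$.*
- *Parts (b) and (c) hold for every positive sampling distribution $D'$ and every discount in $[0.99,1)$, with $c_\gamma n$ replaced by $1/(100\max_xD'_x)$.*

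So a reweighting with density ratio at most $C$, fixed in advance, still leaves a lower bound of $n/(100C)$.

The upper bound also holds with sampled updates.

**Corollary 4.3.** *In either theorem, let rewards lie in $[-1,1]$ and let $0<\delta\le1$. Run LR from zero with $K_L=K_R=1$ and $\alpha=\beta=1/2$. Estimate each gradient from a fresh i.i.d. minibatch. A minibatch size of $O(\delta^{-2}\log^{2k+1}n)$ suffices for*
$$\mathbb E\|v_{\theta^t}-u\|_\infty=O(\sigma^t+\delta),$$
*where $u$ is the limit in Claim 1.*

Finally, the solutions excluded by the constraint $\theta=w$ can be the only reliable ones.

**Corollary 4.4.** *In the setting of Theorem 4.1 there is a single smooth architecture with $O(\log^kn)$ parameters that has two properties.*

- *Every pair $(\theta^\star,\theta^\star)$ representing an element of $V$ is an unstable solution of some prediction problem.*
- *From a fixed nonempty open set of initializations, LR with $\alpha,\beta\in(0,1/2]$ converges to $\mathcal F_{value}\setminus\mathcal F_{pair}$ on every MDP with $v^\star\in V$.*

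**Scope.** The instances are constructed, and the constants are large. Our networks depend on $V$, $D$ and $\gamma$, but not on rewards or transitions. For nonlinear networks, the destabilizing problem may depend on $\theta^\star$.

The lower bounds concern the unpenalized loss $H$. A penalty tailored to $V$ can reproduce the operator that our networks approximate (Remark B.2). The construction therefore exhibits a mismatch of hypothesis spaces acting as an implicit regularizer with no bias on $V$.

## 5 Related Work

The closest work is Asadi et al. (2024). They introduced LR, analyzed it under strong convexity and further restrictions on the loss constants, and simulated it with two different parameterizations. To our knowledge, no separation in network size between learned and copied targets was known.

Copied targets converge under conditions that link the features to the dynamics (Lee and He, 2019; Asadi et al., 2023; Fellows et al., 2023; Lee, 2026). Other guarantees add regularization and projections (Zhang et al., 2021) or truncation (Chen et al., 2023), and retain a bias or approximation term. Che et al. (2024) prove convergence of expected updates on every MDP when the features span all functions on the state-action space. Theorem 4.1 shows that this order of overparameterization can be necessary for copying while being unnecessary for LR.

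Other remedies adapt the features to the transitions (Ghosh and Bellemare, 2020), weight the data by an occupancy ratio (van der Laan and Kallus, 2025), or change the objective (Sutton et al., 2009). These lie outside our lower bounds.

Several of our tools have precedents.

- The link between divergence and max-norm expansion of the fitting operator goes back to Gordon (1995) and Tsitsiklis and Van Roy (1996). Claims 1 and 2 adapt it to two networks.
- The determinant argument in Claim 2 parallels the odd-number limitation of delayed feedback control (Ushio, 1996).
- Writing a positive contraction in terms of two projections is classical (Halmos, 1969). That spiky features can imitate a ridge penalty is familiar from benign overfitting (Haas et al., 2023).
- Projections of overshoot one that fix constants are conditional expectations (Douglas, 1965). Kitaev (2024) gives a dimension-free structure theorem for almost idempotent channels. Lemma C.2 is an elementary estimate in that spirit.

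## 6 Conclusion

At every discount there are feature spaces on which a copied target needs a constant fraction of a table to be stable on all MDPs, under the squared loss. On the same spaces, a learned target needs polylogarithmically many parameters. This gives a concrete use for different hypothesis spaces, and a worst-case sense in which LR benefits more from added capacity than TD does.

## 7 Future Work

Our networks are designed from $V$ and $D$. It would be useful to learn such a pair from unlabeled states, and to know whether standard architectures show a similar effect. It also remains open whether a small nonlinear shared network can move to a stable representation suited to the MDP it faces. Our local lower bound does not exclude this.

## A Stability and Tangent Spaces

**Proof of Claim 1.** If $f-f'$ takes values in an interval containing $0$, then $\mathcal Tf-\mathcal Tf'$ takes values in $\gamma$ times that interval. This holds in both prediction and control. Hence $\Pi_U\Pi_W\mathcal T$ is a $\sigma$-contraction in $\|\cdot\|_\circ$. Let $u$ be its fixed point.

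Put $a_1=1-(1-2\alpha)^{K_L}$ and $a_2=1-(1-2\beta)^{K_R}$, both in $(0,1]$. By orthonormality, an iteration is
$$v_{w^{t+1}}=(1-a_1)v_{w^t}+a_1\Pi_W\mathcal Tv_{\theta^t},\qquad v_{\theta^{t+1}}=(1-a_2)v_{\theta^t}+a_2\Pi_Uv_{w^{t+1}}.$$
Let $\rho_t=\max\{\|\Pi_Uv_{w^t}-u\|_\circ,\|v_{\theta^t}-u\|_\circ\}$. Applying $\Pi_U$ to the first equation gives
$$\|\Pi_Uv_{w^{t+1}}-u\|_\circ\le(1-a_1(1-\sigma))\rho_t .$$
The second then gives $\rho_{t+1}\le(1-a_1a_2(1-\sigma))\rho_t$. By the first equation again, $v_{w^t}\to\Pi_W\mathcal Tu$ at the same rate. The parameters converge because the features are orthonormal.

For $f\in U\cap W$,
$$u-v^\star=\Pi_U\Pi_W(\mathcal Tu-\mathcal Tv^\star)+(\Pi_U\Pi_W-I)(v^\star-f).$$
So $(1-\sigma)\|u-v^\star\|_\circ\le(2/\gamma)\|v^\star-f\|_\circ$. The error bound follows from $\|\cdot\|_\infty\le\|\cdot\|_\circ\le2\|\cdot\|_\infty$. If $v^\star\in U\cap W$, then $u=\Pi_W\mathcal Tu=v^\star$. ∎

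**Proof of Claim 2.** Write $M=\Pi_U\Pi_W$. Choose a state $x$ and a set $E$ with $(M1_E)(x)>1/\gamma$. Let every state in $E$ move to $x$, and let all other states terminate. Thus $Pf=f(x)1_E$. The reward $R=v-\gamma Pv$ makes $v$ the value function.

Let $J$ be the Jacobian of the online network at $w^\star$, and view $D$ as a diagonal matrix. The residual vanishes at the solution, so $\nabla_w^2H=2J^\top DJ$ and second derivatives of the networks drop out of the linearization. The operator $N_1=2\alpha JJ^\top D$ is $D$-self-adjoint with range $W$. By admissibility, its eigenvalues on $W$ lie in $(0,2)$. So do those of $A_1=I-(I-N_1)^{K_L}$ on $W$. Define $A_2$ on $U$ in the same way for Replicate, and put $A_2=\tau I$ for Copy.

The first-order value errors $\xi\in W$ and $\zeta\in U$ evolve by a linear map $\mathcal L$:
$$\xi'=\xi+A_1(\gamma\Pi_WP\zeta-\xi),\qquad \zeta'=\zeta+A_2(\Pi_U\xi'-\zeta).$$
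Subtract $A_2\Pi_U$ times the first block row of $I-\mathcal L$ from the second. This gives
$$\det(I-\mathcal L)=\det A_1\det A_2\det\begin{pmatrix}I&-\gamma\Pi_WP\\-\Pi_U&I\end{pmatrix}=\det A_1\det A_2\,\big(1-\gamma(M1_E)(x)\big)<0 .$$
The characteristic polynomial of $\mathcal L$ is negative at $1$, so it has a real root $z>1$. The map $\mathcal L$ is a quotient of the Jacobian of the iteration in parameter space. Hence $z$ is an eigenvalue of that Jacobian too.

For linear networks the error recursion is exact. A left eigenvector $(\varphi_1,\varphi_2)$ gives a functional of the errors that is multiplied by $z$ at each iteration. So the values diverge from every initialization outside an affine hyperplane.

Under Copy, this functional does not vanish identically on $\{\xi=\zeta\}$. Otherwise $\varphi_2=-\varphi_1$, and taking $\zeta=0$ gives $(1-\tau)\varphi_1(I-A_1)=z\varphi_1$. This is impossible because $I-A_1$ has spectral radius below one. ∎

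**Lemma A.1.** *Take any smooth architecture and any subspace $V$. For almost every $v\in V$, the tangent space at every $\theta$ with $v_\theta=v$ contains $V$.*

*Proof.* Put $h(\theta)=\Pi_Vv_\theta$ and $h^\perp(\theta)=v_\theta-h(\theta)$. Let $\Theta_j$ be the set where $h^\perp=0$ and $dh^\perp$ has rank $j$.

Near a point of $\Theta_j$, choose $j$ coordinates of $h^\perp$ with independent differentials. Their zero set is a manifold $\mathcal N$ containing all nearby points of $\Theta_j$. At those points its tangent space is $\ker dh^\perp$. Countably many such manifolds cover each $\Theta_j$.

By Sard's theorem, almost every $v\in V$ is a regular value of all the maps $h|_{\mathcal N}$. If $v_\theta=v$ for such a $v$, then $dh$ maps $\ker dh^\perp$ onto $V$. On that kernel, $dh$ equals the Jacobian of the network. ∎

## B The Construction

### B.1 States and features

Fix $k\ge2$, $\eta\in(0,1)$, and the law of a random proper subset $L\subset[k]$. We require $\Pr(t\notin L)=\lambda$ for every slot $t\in[k]$, where $\gamma<\lambda<1$. Appendix C chooses these data as functions of $\gamma$.

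Fix a prime $p\ge2/\eta$. Let $r$ be large, and put $\ell=p^3r$, so that $1/\ell\le\eta$. The token set is $Z=[\ell]\times\mathbb F_p$.

We use a standard random linear code. For large $r$ there are vectors $d_{t,a}\in\mathbb F_p^{2r}$, for $t\in[k]$ and $a\in[\ell]$, with two properties:

1. The first halves of any $2k$ of them are linearly independent in $\mathbb F_p^r$.
2. For each $t$ and each $c\ne0$, we have $c\cdot d_{t,a}=0$ for at most $\eta\ell$ values of $a$.

Indeed, uniformly random vectors violate the first property with probability at most $(k\ell)^{2k}p^{2k-r}$. By Hoeffding's inequality, they violate the second with probability at most $kp^{2r}e^{-2\ell/p^2}$. Both bounds tend to zero.

Define the *large bags* $C_t(c)=\{(a,c\cdot d_{t,a}):a\in[\ell]\}$. A state is a tuple $x=(x_1,\dots,x_k)$ of subsets of $Z$, of one of two kinds.

- For each nonempty $L$ in the support and each tuple of tokens $(z_t)_{t\notin L}$, fix a distinct label $c''\in\mathbb F_p^r$. There are enough labels for large $r$. Each $c'\in\mathbb F_p^r$ then gives a state with $x_t=C_t(c',c'')$ for $t\in L$ and $x_t=\{z_t\}$ otherwise.
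- If $\emptyset$ is in the support, each $z\in Z^k$ gives a state made of singletons, called a *point*.

The distribution $D$ draws $L$, and then a uniform state of that type. We have $\log n=\Theta(r)=\Theta(|Z|)$.

The feature space is
$$V=\Big\{x\mapsto\sum_{t=1}^k\frac1{|x_t|}\sum_{i\in x_t}g_t(i)\ :\ g_1,\dots,g_k\in\mathbb R^Z\Big\}.$$
It has dimension $O(\log n)$. It contains the constants and the $[0,1]$-valued functions
$$f_{x,t}(y)=|x_t\cap y_t|/|y_t| .$$
Distinct non-points have distinct vectors $(c',c'')$. Property 2 and $1/\ell\le\eta$ therefore give
$$f_{x,t}(x)=1,\qquad f_{x,t}(y)\le\eta\quad\text{if }y\ne x\text{ and }y_t\text{ is large}.\tag{1}$$

### B.2 The two networks

**Lemma B.1.** *Let $\sigma=(1+\gamma/\lambda)/2$. For large $r$ there are $D$-orthonormal systems $(e_j)_{j\le m}$ and $(\psi_j)_{j\le m}$, with $m\le|Z|^k$ and spans $U$ and $W$, such that:*

1. *$V$ is spanned by a subfamily on which $e_j=\psi_j$;*
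2. *$\|\Pi_U\Pi_Wf\|_\circ\le(\sigma/\gamma)\|f\|_\circ$ for all $f$;*
3. *$\sum_je_j(x)^2$ and $\sum_j\psi_j(x)^2$ are $O(|Z|^{2k+1})$, uniformly in $x$.*

*Proof.* **An averaging operator.** Draw $x\sim D$. Then draw $z,z'$ independently and uniformly from $x_1\times\dots\times x_k$. By property 1 of the code, the pairs $(z_t,z'_t)$ are independent given $L$, and each $z_t$ is uniform.

For $t\notin L$ we have $z'_t=z_t$. For $t\in L$, the token $z'_t$ is obtained from $z_t=(a,s)$ by the following kernel $q$. Draw $a'$ uniformly. Keep the token if $a'=a$, and otherwise output $(a',s')$ with $s'$ uniform.

The kernel $q$ has three eigenspaces:

- the constants, with eigenvalue $1$;
- the centered functions of $a$, denoted $Y_0$, with eigenvalue $0$;
- the functions with $\sum_sg(a,s)=0$ for all $a$, denoted $Y_1$, with eigenvalue $1/\ell$.

Give $Z^k$ the uniform measure and put $(Bg)(x)=\mathbb E[g(z)\mid x]$. Then $(B^*f)(z)=\mathbb E[f(x)\mid z]$, and $Q=BB^*$ is a stochastic matrix. Moreover $B^*B=\mathbb E_L\prod_{t\in L}q_t$, where $q_t$ acts on slot $t$.

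Tensor products of eigenfunctions of $q$ form an orthonormal eigenbasis $(g_j)$ of $B^*B$. Call the eigenvalues $\nu_j$, and put $\lambda'=\lambda+(1-\lambda)/\ell$. The product formula shows three things.

- Every nonconstant $g_j$ has $\nu_j\le\lambda'$.
- A function of one slot has eigenvalue $\lambda'$ if it is in $Y_1$, and $\lambda$ if it is in $Y_0$.
- Every nonzero eigenvalue is $\Omega(\ell^{-k})$.

Keep the $m$ indices with $\nu_j>0$, and put $e_j=Bg_j/\sqrt{\nu_j}$. These are orthonormal eigenfunctions of $Q$. Since $\sum_jg_j(z)^2\le|Z|^k$, Jensen's inequality gives
$$\sum_j\nu_je_j(x)^2\le|Z|^k.\tag{2}$$

**Removing the bias.** Put $\mu_j=1$ if $g_j$ depends on at most one slot. The corresponding $e_j$ span $V$. Put $\mu_j=\nu_j/\lambda'$ otherwise. In all cases $0<\mu_j\le\min(1,\nu_j/\lambda)$.

Let $Mf=\sum_j\mu_j\langle e_j,f\rangle_De_j$, and let $\bar f$ be the $D$-mean of $f$. Checking on each eigenfunction gives
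$$Mf=\Big[\frac{Qf}{\lambda'}-\Big(\frac1{\lambda'}-1\Big)\bar f\Big]+\Big(\frac1\lambda-\frac1{\lambda'}\Big)BP_0B^*f .$$
Here $P_0$ is the orthogonal projection onto the sum of the one-slot copies of $Y_0$. It is a sum of $k$ differences of conditional expectations, so its max-norm is at most $2k$. The last term is therefore $O(1/\ell)\|f\|_\infty$.

Suppose $f$ takes values in $[b_0,b_1]$, where $b_0\le0\le b_1$. The bracket has oscillation at most $(b_1-b_0)/\lambda'$. Its values are at most
$$\frac{b_1}{\lambda'}-\Big(\frac1{\lambda'}-1\Big)b_0\le\frac{b_1-b_0}{\lambda'},$$
and by symmetry at least $-(b_1-b_0)/\lambda'$. Hence
$$\|Mf\|_\circ\le(1/\lambda+O(1/\ell))\|f\|_\circ.\tag{3}$$

**Realizing $M$ by two projections.** The states of a fixed nonempty type have equal, exponentially small masses, and constant total mass. So we can choose $2m$ disjoint groups of them with a common mass
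$$\omega\in\big[|Z|^{-2k-1},\,2|Z|^{-2k-1}\big].$$
The indicators of these groups span a space of dimension $2m$. It contains orthonormal functions $h_1,\dots,h_m$ orthogonal to $U$. Define
$$\psi_j=\sqrt{\mu_j}\,e_j+\sqrt{1-\mu_j}\,h_j .$$
These functions are orthonormal, and part 1 holds. Furthermore
$$\Pi_U\Pi_Wf=Mf+\sum_j\sqrt{\mu_j(1-\mu_j)}\,\langle h_j,f\rangle_D\,e_j .$$
Bessel's inequality on the union of the groups gives $\sum_j\langle h_j,f\rangle_D^2\le2m\omega\|f\|_\infty^2$. By Cauchy–Schwarz and (2), the last sum is bounded at every state by
$$\sqrt{|Z|^k/\lambda}\,\sqrt{2m\omega}\,\|f\|_\infty\le\frac{2\|f\|_\infty}{\sqrt{\lambda|Z|}} .$$
Since $1/\lambda<\sigma/\gamma$, this and (3) prove part 2 for large $r$.

Part 3 follows from (2), the lower bound on $\nu_j$, and the inequalities $\psi_j^2\le e_j^2+h_j^2$ and $\sum_jh_j(x)^2\le1/\omega$. ∎

**Remark B.2.** The operator $M$ is also least-squares regression on $(e_j)$ with the penalty $\sum_j(1/\mu_j-1)w_j^2$. In our construction the online network pays this penalty through its error on the small groups. Replicate then removes the components $h_j$ before they are bootstrapped.

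## C Lower Bounds for Projections

Throughout, $\Pi$ is a $D$-orthogonal projection of rank $m$ whose range contains $V$. We use
$$\Pi1=1,\qquad D_x\Pi_{xy}=D_y\Pi_{yx},\qquad 0\le\Pi_{xx}\le1,\qquad \sum_x\Pi_{xx}=m .$$

### C.1 Every discount

Put $K=1/\gamma$ and $k=\lfloor K\rfloor+1$. Define
$$\pi_0=\frac{k-K}{k-1}\in(0,1),\qquad \Delta_0=\frac{\gamma\pi_0^2(1-\pi_0)}{7k^2},\qquad \eta=\frac{\Delta_0}{2(K+1)},\qquad \lambda=\gamma(1+\eta).$$
Since $\eta<1-\pi_0\le K-1$, we have $\lambda<1$.

Let $L=\emptyset$ with probability $(k\lambda-1)/(k-1)$, a number in $(\gamma\pi_0,1)$. Otherwise let $L$ omit exactly one slot, chosen uniformly. Then $\Pr(t\notin L)=\lambda$, as required.

**Lemma C.1.** *For this instance, $\operatorname{ov}(\Pi)\le K$ implies $m\ge\Delta_0n/4$ when $r$ is large.*

*Proof.* Let $N\ge n/2$ be the number of non-points. Each has mass at most $1/N$. Put $\Delta=(K+1)\eta+m/N$. It suffices to show $\Delta\ge\Delta_0$. Note that $\sum_y|\Pi_{xy}|\le2K-1$ for all $x$.

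**Step 1: the signs are nearly forced.** Fix a slot $t$. Let $\mathcal S_t$ be the set of states whose $t$-th bag is a singleton. It has mass $\lambda$. For $y\in\mathcal S_t$ put
$$J_t(y)=\sum_{x:\,y_t\subseteq x_t}\Pi_{yx}\le K .$$
By (1), for every $x$,
$$1=(\Pi f_{x,t})(x)\le\sum_{y\in\mathcal S_t:\,y_t\subseteq x_t}\Pi_{xy}+K\eta+\Pi_{xx}1[x\notin\mathcal S_t].$$
Average over $x\sim D$ and use $D_x\Pi_{xy}=D_y\Pi_{yx}$. Since $K\lambda=1+\eta$, we get
$$\sum_{y\in\mathcal S_t}D_y\,(K-J_t(y))\le\Delta.\tag{4}$$

For $y\in\mathcal S_t$, call the pair $(y,x)$ *$t$-wrong* in either of two cases:

- $\Pi_{yx}<0$ and $y_t\subseteq x_t$;
- $\Pi_{yx}>0$ and $y_t\not\subseteq x_t$.

Let $\tilde b_t(y)$ be the sum of $|\Pi_{yx}|$ over all $x$ with $(y,x)$ $t$-wrong. Let $b_t(x)$ be the sum of $|\Pi_{xy}|$ over all $y\in\mathcal S_t$ with $(y,x)$ $t$-wrong. We have $\tilde b_t(y)=\sum_x\Pi_{yx}^+-J_t(y)\le K-J_t(y)$. Hence
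$$\sum_xD_xb_t(x)=\sum_{y\in\mathcal S_t}D_y\tilde b_t(y)\le\Delta.\tag{5}$$

**Step 2: the diagonal at points is near $\pi_0$.** For a point $z$, compare the functions
$$F=\sum_tf_{z,t},\qquad \tilde F(x)=(k-1)1[x=z]+1[z_1\in x_1].$$
They agree at $z$. For $x\ne z$ there are three cases.

- If $z_t\notin x_t$ for all $t$, both vanish.
- If $z_t\in x_t$ for all $t$, then $x$ has exactly one singleton. The difference is $(k-1)/\ell\le k\eta$.
- Otherwise the difference is at most $k$ in absolute value. If $\Pi_{zx}\ne0$, then $(z,x)$ is $t$-wrong for some $t$, whatever the sign.

Now $(\Pi F)(z)=k$ and $(\Pi\tilde F)(z)=(k-1)\Pi_{zz}+J_1(z)$. Therefore
$$(k-1)|\Pi_{zz}-\pi_0|\le2Kk\eta+k\sum_t\tilde b_t(z)+K-J_1(z).$$
Summing over points and using (4) and (5),
$$\sum_zD_z|\Pi_{zz}-\pi_0|\le\frac{(k+1)^2}{k-1}\Delta\le3k^2\Delta.\tag{6}$$

**Step 3: the diagonal at points is near $0$ or $1$.** Let $z$ be a point and $x\ne z$ any state. Choose $t$ with $x_t\ne\{z_t\}$. The function $f_{z,t}$ equals one on states with $y_t=\{z_t\}$. It is at most $\eta$ elsewhere, including at $x$. From $(\Pi f_{z,t})(x)=f_{z,t}(x)$ we obtain
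$$\Big|\sum_{y:\,y_t=\{z_t\}}\Pi_{xy}\Big|\le2K\eta\le2\Delta .$$
If $z_t\in x_t$, all negative terms of this sum are counted in $b_t(x)$. If $z_t\notin x_t$, all positive terms are. One of the terms is $\Pi_{xz}$, so in both cases
$$|\Pi_{xz}|\le2\Delta+\sum_{s=1}^kb_s(x).$$
Now use $\Pi^2=\Pi$ and (5), with $z$ ranging over points:
$$\sum_zD_z\Pi_{zz}(1-\Pi_{zz})=\sum_xD_x\sum_{z\ne x}\Pi_{xz}^2\le2K(2+k)\Delta\le4k^2\Delta.\tag{7}$$

The function $s\mapsto s(1-s)$ is $1$-Lipschitz on $[0,1]$, and the points have mass at least $\gamma\pi_0$. Adding (6) and (7) gives $\gamma\pi_0^2(1-\pi_0)\le7k^2\Delta$. This is $\Delta\ge\Delta_0$. ∎

### C.2 Every sampling distribution

The next lemma does not depend on our construction.

**Lemma C.2.** *Let $D$ be any positive distribution, and let $V$ contain the constants. Suppose that for all $x\ne y$ some $f\in V$ has $0\le f\le1$ and $|f(x)-f(y)|\ge1-\eta$, where $\eta=1/125$. Then $\operatorname{ov}(\Pi)\le100/99$ implies $m\ge1/(100\max_xD_x)$.*

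*Proof.* Put $\epsilon=1/99$. Each row of $\Pi^-$ sums to at most $\epsilon$. Add the same nonnegative diagonal matrix to $\Pi^+$ and $\Pi^-$ so that their row sums become $1+\epsilon$ and $\epsilon$. This gives
$$\Pi=(1+\epsilon)A-\epsilon A',$$
with $A$ and $A'$ stochastic and reversible with respect to $D$.

From $\Pi=\Pi^2$ we get $(1+\epsilon)A\le(1+\epsilon)^2A^2+\epsilon^2A'^2+\epsilon A'$ entrywise. So for every set $E$,
$$A(x,E)\le(1+\epsilon)A^2(x,E)+\epsilon.\tag{8}$$
For $x\ne y$, the separating function satisfies $(1+\epsilon)|Af(x)-Af(y)|\ge1-\eta-\epsilon$. This bounds the total variation distance between the two rows from below, so
$$\sum_z\min(A_{xz},A_{yz})\le\frac{2\epsilon+\eta}{1+\epsilon}.\tag{9}$$

Totally order the unordered pairs $\{x,y\}$, allowing $x=y$, by the symmetric weight $A_{xy}/D_y$. Break ties arbitrarily. Let $X_0,\dots,X_3$ be the stationary chain with kernel $A$, and write $E_{ij}=\{X_i,X_j\}$.

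Given $X_1$, the states $X_0$ and $X_2$ are i.i.d., so $\Pr(E_{12}\succeq E_{01})\ge1/2$. Applying (8) conditionally on $(X_0,X_1)$ gives
$$\tfrac12-\epsilon\le(1+\epsilon)\Pr(E_{13}\succeq E_{01}).\tag{10}$$
On the event in (10), at least one of the following holds:

- (i) $E_{01}\prec E_{12}$ and $E_{01}\prec E_{23}$;
- (ii) $E_{13}\succeq E_{12}$;
- (iii) $E_{13}\succeq E_{23}$.

*Event (i).* Put $R_1=\Pr(E_{01}\succeq E_{12}\mid X_1,X_2)$ and $R_2=\Pr(E_{23}\succeq E_{12}\mid X_1,X_2)$. Given $X_i$, the variable $R_i$ is the upper-tail probability of a sample under its own law. Thus $\Pr(R_i\le s)\le s$. By conditional independence,
$$\Pr(E_{12}\preceq E_{01},\,E_{12}\preceq E_{23})=\mathbb E[R_1R_2]\ge\int_0^1\!\!\int_0^1(1-s-s')^+\,ds\,ds'=\tfrac16 .$$
This event, event (i), and the time reversal of (i) are disjoint. The last two have equal probability. Hence (i) has probability at most $5/12$.

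*Events (ii) and (iii).* These have equal probability by reversibility. That probability is $\mathbb E\,h(X_1,X_2)$, where
$$h(x,y)=\sum_zA_{yz}1[\{x,z\}\succeq\{y,z\}].$$
For $x\ne y$, the choice of order gives $h(x,y)+h(y,x)=\sum_z\min(A_{xz},A_{yz})$. The pair $(X_1,X_2)$ is exchangeable. By (9), the two probabilities therefore sum to at most
$$\frac{2\epsilon+\eta}{1+\epsilon}+2\Pr(X_1=X_2).$$

Finally, $(1+\epsilon)\Pr(X_1=X_2)\le\epsilon+\sum_xD_x\Pi_{xx}$. Substituting these bounds into (10) yields
$$2\sum_xD_x\Pi_{xx}\ge\frac1{12}-\frac{65}{12}\epsilon-\eta>\frac1{50}.$$
The left side is at most $2m\max_xD_x$. ∎

## D Proofs of the Main Results

**Proof of Theorem 4.1.** Use the instance of Section C.1, and put $c_\gamma=\Delta_0/4$. Part (a) follows from Lemma B.1 and Claim 1.

For (b), Lemma A.1 shows that for almost every $v\in V$, the tangent space $W$ at every representing parameter contains $V$. Its dimension is less than $c_\gamma n$. Lemma C.1 gives $\operatorname{ov}(\Pi_W)>1/\gamma$, and Claim 2 applies.

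For (c), $\Pi_U\Pi_W$ is the projection onto the smaller space. Lemma C.1 and Claim 2 apply directly. ∎

**Proof of Theorem 4.2.** Take $\eta=1/125$, and let $L$ consist of one uniformly chosen slot. Then $D$ is uniform and $\lambda=1-1/k>\gamma$. Lemma B.1 and Claim 1 give part (a).

Let $x\ne y$, and let $t$ be the large slot of $y$. By (1), $f_{x,t}(x)=1$ and $f_{x,t}(y)\le\eta$. So Lemma C.2 applies to every $D'$. Any $D'$-orthogonal projection that fixes $V$ and has rank below $1/(100\max_xD'_x)$ has overshoot above $1/0.99$. Parts (b) and (c) follow as before. ∎

**Proof of Corollary 4.3.** Let $\Lambda^2=O(\log^{2k+1}n)$, with $\Lambda\ge1$, bound the sums in part 3 of Lemma B.1. Let $b$ be the minibatch size. The updates have the form
$$v_{w^{t+1}}=\Pi_W\mathcal Tv_{\theta^t}+\xi_t,\qquad v_{\theta^{t+1}}=\Pi_Uv_{w^{t+1}}+\zeta_t,$$
with sampling errors $\xi_t\in W$ and $\zeta_t\in U$. Bounding each conditional variance by the second moment gives
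$$\mathbb E\|\xi_t\|_D\le\frac\Lambda{\sqrt b}\,\mathbb E\big[1+\|v_{\theta^t}\|_\circ+\|v_{w^t}\|_D\big],\qquad \mathbb E\|\zeta_t\|_D\le\frac\Lambda{\sqrt b}\,\mathbb E\big[\|v_{\theta^t}\|_\circ+\|v_{w^{t+1}}\|_D\big].$$

Put $C=1+\|u\|_\circ$. The contraction property gives $\|u\|_\circ\le2/(\gamma(1-\sigma))$, so $C=O(1)$. Choose $b$ so that $20\Lambda^2/\sqrt b\le(1-\sigma)\delta$. Let $\rho_t=\mathbb E\|v_{\theta^t}-u\|_\circ$.

We show by induction that $\rho_t\le C$ and $\mathbb E\|v_{w^t}\|_D\le3C$. Both hold at $t=0$. If they hold at $t$, then in turn
$$\mathbb E\|\xi_t\|_D\le\frac{5C\Lambda}{\sqrt b}\le C,\qquad \mathbb E\|v_{w^{t+1}}\|_D\le2C+C,\qquad \mathbb E\|\zeta_t\|_D\le\frac{5C\Lambda}{\sqrt b}.$$
For $f\in U$ we have $\|f\|_\circ\le2\Lambda\|f\|_D$. Therefore
$$\rho_{t+1}\le\sigma\rho_t+\frac{20C\Lambda^2}{\sqrt b}\le\sigma\rho_t+(1-\sigma)\delta C .$$
This closes the induction and gives $\rho_t\le C(\sigma^t+\delta)$. ∎

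**Proof of Corollary 4.4.** Let $\chi$ be a smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $(a,s)\in\mathbb R^m\times\mathbb R$ define
$$v_{(a,s)}=\sum_ja_j\big(\chi(s)\psi_j+(1-\chi(s))e_j\big).$$
Every tangent space contains $V$, and $m+1<c_\gamma n$ for large $n$. Lemma C.1 and Claim 2 give the first property.

Initialize the target network with $s<0$ and the online network with $s>1$. The gradients with respect to $s$ vanish, so these two coordinates never move. The remaining coordinates follow the linear LR iteration of Theorem 4.1(a). The limit lies in $\mathcal F_{value}$, and its two values of $s$ differ. ∎
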